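# A short proof of the limit theorem for univariate $k$-mean clustering of mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct proof is given of the Serinko–Babu limit theorem for univariate $k$-mean clustering with a singular Hessian. The observations are stationary, with finite fourth moment and strong mixing coefficients whose square roots are summable. The optimal split is unique, the density is continuous and positive at the cut points, and the degeneracy satisfies a two-sided regular variation condition. Bahadur's representation is not used. In addition, consistency for independent, non-identically distributed observations is proved under moment, separation and uniform integrability conditions.

*AMS Subject Classification:* 60F05, 62E20, 62H30

*Keywords:* Convex conjugate; Singular Hessian; Split function; Stationary mixing processes; Strong consistency; Weak limits

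## 1. Introduction

The $k$-mean estimators are consistent and asymptotically normal under conditions given by Hartigan (1978) and Pollard (1981, 1982a), which include the nonsingularity of a Hessian. For univariate data and a singular Hessian, Serinko and Babu (1992) obtained limit laws which are signed powers of a normal variable. Serinko and Babu (1995), cited below as SB, extended these laws to stationary mixing processes in their Theorem 3. Their proof refers back to the 1992 argument. It linearizes the estimating equations by Bahadur's representation, in the mixing version of Babu and Singh (1978), and then passes through three propositions, a lemma and a corollary. Radchenko (2008) has treated singular Hessians by empirical process methods, for independent observations and criteria with homogeneous leading terms.

In this note the mixing theorem is derived from consistency and two lemmas. The first expands the sample criterion, using one variance bound and a conjugacy relation. The second bounds the population criterion from below, using a Lagrange multiplier. The estimator is then trapped between two explicit competitors, so that the rate and the limit law are obtained together. The only probabilistic limit theorems needed are the ergodic theorem and a scalar central limit theorem.

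A single mixing condition covers both cases considered in SB. Their regular variation condition is written out here for both sides of the origin, with a balance between the sides which cannot be omitted. Their consistency theorem for non-identically distributed observations is also proved, but with a uniform integrability assumption, without which it is false.

Several ingredients are borrowed. Deriving consistency from the $L^2$ distance between quantile functions follows Pollard (1982b). The conjugacy of integrated quantile and distribution functions is found in Ogryczak and Ruszczyński (2002). Beare and Kaji (2026) use it to linearize integrated quantiles, and Gribkova et al. (2025) give a related decomposition. Comparing values of the criterion, instead of solving estimating equations, follows Pollard (1982a), and the final convexity argument is in the spirit of Hjort and Pollard (1993).

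Section 2 fixes the notation. Non-identically distributed observations are treated in Section 3, and mixing observations in Section 4. The covariance matrix and two examples are placed in the appendix.

## 2. Background

Fix $k\ge2$. For a distribution function $F$ with finite second moment, let $Q(u)=\inf\{x:F(x)\ge u\}$ and $H(u)=\int_0^uQ$. Let $V_k=\{t\in\mathbb R^{k-1}:0<t_1<\dots<t_{k-1}<1\}$, with $t_0=0$ and $t_k=1$. The cell means and the split function are

$$\mu_j(t)=\frac{H(t_j)-H(t_{j-1})}{t_j-t_{j-1}},\qquad B(t)=\sum_{j=1}^k(t_j-t_{j-1})\mu_j(t)^2-H(1)^2. \tag{1}$$

On the boundary of $V_k$, empty cells are left out of the sum. A maximizer $p\in V_k$ of $B$ is a split point vector, and $\mu(p)$ is the cluster center vector. Replacing $F$ by the empirical distribution function $F_n$ gives $Q_n$, $H_n$, $\mu_n(t)$ and $B_n$. The estimator $p_n$ is any measurable maximizer of $B_n$ in $V_k$.

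**Lemma 1.** (i) *$B$ is continuous on the closure of $V_k$ and attains its maximum in $V_k$. A maximizer which is unique in $V_k$ is unique in the closure.*

(ii) *If $G_n$ converges weakly to $F$ and the second moments converge to that of $F$, then the split function of $G_n$ converges uniformly to $B$.*

**Proof.** The $j$th term in (1) is at most the integral of $Q^2$ over the $j$th cell, which gives continuity. Next, $B(t)^{1/2}$ is the $L^2(0,1)$ norm of the orthogonal projection of $Q-H(1)$ on the functions which are constant on each cell. Refining the partition therefore cannot lower $B$. A boundary point has infinitely many refinements in $V_k$, and (i) follows.

In (ii), $G_n^{-1}\to Q$ almost everywhere and the $L^2$ norms converge, so $G_n^{-1}\to Q$ in $L^2$. Since centering and projection are contractions, the square roots of the split functions differ by at most $\|G_n^{-1}-Q\|_2$. □

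## 3. Non-identically distributed observations

Let $X_1,X_2,\dots$ be independent, with distribution functions $G_1,G_2,\dots$, and put $\bar G_n=n^{-1}\sum_{i\le n}G_i$. In this section $B_n$ and $p_n$ belong to $\bar G_n$, and the sample quantities carry hats. The conditions are

(N1) $\sum_i i^{-2}\operatorname{Var}(X_i^2)<\infty$;

(N2′) $x^2$ is uniformly integrable with respect to the sequence $\{\bar G_n\}$;

(N3) for each $\delta>0$, $\ \liminf_n\,\inf\{B_n(p_n)-B_n(t):t\in V_k,\ |t-p_n|\ge\delta\}>0$.

Condition (N1) is taken from SB, and (N3) is their separation condition in the uniform form in which their proof uses it. Condition (N2′) replaces their (N2). Their proof also relies on uniform integrability, but Example 1 in the appendix shows that it has to be assumed.

**Theorem 1.** *Under (N1), (N2′) and (N3), $\hat p_n-p_n\to0$ a.s.*

**Proof.** By Kolmogorov's strong law, almost surely $\int x^2\,d(F_n-\bar G_n)\to0$ and $F_n-\bar G_n\to0$ at every rational. Fix such an outcome. By (N2′), every subsequence has a further subsequence along which $\bar G_n$ converges weakly, together with its second moment, to some $G$. Along it the same holds for $F_n$. Lemma 1(ii) therefore gives $\sup|\hat B_n-B_n|\to0$. Since

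$$0\le B_n(p_n)-B_n(\hat p_n)\le2\sup|\hat B_n-B_n|,$$

the conclusion follows from (N3). □

## 4. Stationary mixing observations

Let $\{X_i\}$ be strictly stationary with marginal distribution function $F$. Its strong mixing coefficient $\alpha(i)$ is the supremum of $|P(C\cap D)-P(C)P(D)|$ over $l\ge1$, $C\in\sigma(X_1,\dots,X_l)$ and $D\in\sigma(X_{l+i},X_{l+i+1},\dots)$. The conditions are

(M1) $F$ has a finite fourth moment;

(M2) $B$ has a unique maximizer $p$ in $V_k$;

(M3) for $1\le j<k$, $F$ has a continuous derivative $f$ near $m_j=Q(p_j)$, and $f_j=f(m_j)>0$;

(M4) $\sum_i\alpha(i)^{1/2}<\infty$.

The first three are those of SB. In place of (M4) they assume either $\varphi$-mixing with $\sum\varphi(i)^{1/2}<\infty$, or strong mixing at an exponential rate. Each of these implies (M4), because $\alpha\le\varphi$. Their condition (M5) serves only to make the limit nondegenerate and is not imposed.

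**Theorem 2.** *If (M1) and (M2) hold and $\alpha(i)\to0$, then $p_n\to p$ a.s.*

**Proof.** The process is ergodic, so almost surely $F_n$ converges weakly to $F$ together with its second moment. By Lemma 1, $B_n$ converges uniformly to $B$, which is continuous on the compact closure of $V_k$ and has the single maximizer $p$ there. □

Some notation is needed for the weak limit. Put

$$\Psi(h)=B(p)-B(p+h),\qquad \pi_j=p_j-p_{j-1},\qquad \Delta_j=\mu_{j+1}(p)-\mu_j(p).$$

By (M3), $Q$ is continuously differentiable near $p_j$, with $Q'(p_j)=1/f_j>0$. Hence $\Delta_j>0$, and $\Psi$ is twice continuously differentiable near $0$. At $t=p+h$,

$$\partial_j\Psi(h)=\{\mu_{j+1}(t)-\mu_j(t)\}\{2Q(t_j)-\mu_j(t)-\mu_{j+1}(t)\}. \tag{2}$$

This vanishes at $h=0$, so $m_j$ is the midpoint of $\mu_j(p)$ and $\mu_{j+1}(p)$. The Jacobian $M$ of $\mu$ at $p$ therefore has the entries

$$M_{jj}=\frac{\Delta_j}{2\pi_j},\qquad M_{j+1,j}=\frac{\Delta_j}{2\pi_{j+1}},\qquad 1\le j<k,$$

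and zeros elsewhere.

Let $m_0=-\infty$ and $m_k=\infty$, and define

$$\omega_j(x)=\min\{\max(x,m_{j-1}),m_j\},\qquad 
\eta_j(x)=\Delta_j\Big\{\frac{\omega_j(x)}{\pi_j}+\frac{\omega_{j+1}(x)}{\pi_{j+1}}+\frac{2}{f_j}\mathbf 1(x\le m_j)\Big\}. \tag{3}$$

Write $S_n\phi=n^{-1}\sum_{i\le n}\{\phi(X_i)-E\phi(X_i)\}$ and $Z_n=\sqrt n\,S_n\eta$, where $\eta=(\eta_1,\dots,\eta_{k-1})^T$.

The central limit theorem of Ibragimov (1962) states that, under (M4), if $E\phi(X_1)^4<\infty$, then $\sqrt n\,S_n\phi\Rightarrow N(0,\tau^2)$. Here $\tau^2\ge0$ is the absolutely convergent sum of the autocovariances of $\{\phi(X_i)\}$. Thus $S_n\omega_j=O_p(n^{-1/2})$, and by the Cramér–Wold device $Z_n\Rightarrow N(0,\Sigma)$, with $\Sigma$ as in the appendix.

**Lemma 2.** *Assume (M1)–(M4). Let $h=h_n$ be any random vectors which tend to $0$ in probability, and put $\rho_n=n^{-1/2}|h|+n^{-1}$. Then $\mu_n(p+h)-\mu(p+h)=O_p(n^{-1/2})$, and*

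$$B_n(p+h)-B_n(p)=-\Psi(h)+n^{-1/2}Z_n^Th+o_p(\rho_n). \tag{4}$$

**Proof.** Let $I(y)=E(y-X_1)^+=\int_{-\infty}^yF$, let $I_n$ be its empirical version, and put $D_n=I_n-I$. Fix $j<k$, and write $m=m_j$ and $\nu=\nu_j=F_n(m)-F(m)$. Note that $\nu=O_p(n^{-1/2})$.

The first step is to linearize $D_n$ at $m$. For $s$ near $m$, the interval between $m$ and $s$ has probability $q\le C|s-m|$. The lag $i$ covariance of its indicator is at most $\min\{q,\alpha(i)\}\le\{q\alpha(i)\}^{1/2}$ in absolute value. By (M4), it follows that

$$E|F_n(s)-F(s)-\nu|\le Cn^{-1/2}|s-m|^{1/4}.$$

For $0<|y-m|\le\delta$,

$$\Big|\frac{D_n(y)-D_n(m)}{y-m}-\nu\Big|\le\int_{m-\delta}^{m+\delta}\frac{|F_n(s)-F(s)-\nu|}{|s-m|}\,ds .$$

The right side does not depend on $y$, and its mean is at most $Cn^{-1/2}\delta^{1/4}$. Hence, for any random $y$ which tends to $m$ in probability,

$$D_n(y)=D_n(m)+\nu(y)(y-m),\qquad \nu(y)=\nu+o_p(n^{-1/2}). \tag{5}$$

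The second step transfers (5) to $H_n$. For $0<u<1$,

$$uy-I(y)=uy-\int_0^1\{y-Q(v)\}^+dv\le H(u),$$

with equality at $y=Q(u)$. The same relation holds for $I_n$, $H_n$ and $Q_n$. Take $u=p_j+h_j$, $y=Q_n(u)$ and $y'=Q(u-\nu)$. Since $F_n\to F$ pointwise a.s., (M3) gives $y\to m$ in probability and $y'-m=O_p(|h|+n^{-1/2})$. Then (5) yields

$$H_n(u)=uy-I_n(y)\le H(u-\nu(y))+m\,\nu(y)-D_n(m),$$

$$H_n(u)\ge uy'-I_n(y')=H(u-\nu)+m\nu-D_n(m)+o_p(\rho_n).$$

For any $v=\nu+o_p(n^{-1/2})$,

$$H(u-v)+mv-H(u)=-\int_{h_j-v}^{h_j}\{Q(p_j+s)-m\}\,ds=\frac{\nu^2/2-\nu h_j}{f_j}+o_p(\rho_n).$$

The two bounds therefore agree up to $o_p(\rho_n)$. As $-D_n(m)=S_n\min(\cdot,m)$, one obtains

$$(H_n-H)(p_j+h_j)=S_n\min(\cdot,m_j)+\frac{\nu_j^2/2-\nu_jh_j}{f_j}+o_p(\rho_n). \tag{6}$$

The last step is substitution in (1). Let $b_j(t)$ be the increment of $H_n-H$ over $[t_{j-1},t_j]$. Put $\ell_j=\nu_jh_j/f_j$, with $\ell_0=\ell_k=0$. By (6), applied at $h$ and at $0$,

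$$b_j(p)=S_n\omega_j+O_p(n^{-1}),\qquad b_j(p+h)-b_j(p)=\ell_{j-1}-\ell_j+o_p(\rho_n).$$

In particular $b_j(p+h)=O_p(n^{-1/2})$, which is the first assertion. Apart from a term which does not depend on $t$, the difference $B_n(t)-B(t)$ equals

$$\sum_{j=1}^k\Big\{2\mu_j(t)b_j(t)+\frac{b_j(t)^2}{t_j-t_{j-1}}\Big\}.$$

When $t$ moves from $p$ to $p+h$, the quadratic terms change by $o_p(\rho_n)$. The linear terms change by

$$2\sum_{j=1}^k(Mh)_j\,S_n\omega_j+2\sum_{j=1}^{k-1}\Delta_j\ell_j+o_p(\rho_n).$$

By (3), this is $n^{-1/2}Z_n^Th+o_p(\rho_n)$. □

Now suppose that $A=\nabla^2\Psi(0)$ is singular. The matrix $A$ is nonnegative definite. By (2) it is tridiagonal, with $A_{j,j+1}=-\Delta_j\Delta_{j+1}/(2\pi_{j+1})\ne0$. A null vector is thus determined by its first coordinate, so the null space is spanned by one unit vector $e$.

For $t$ near $p$, the largest eigenvalue of the Hessian $B^{(2)}(t)$ is consequently simple. Let $e(t)$ be its unit eigenvector with $e^Te(t)>0$, and put

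$$g(h)=e^T\nabla\Psi(h)=-e^T\nabla B(p+h).$$

The remaining condition keeps the label it has in SB.

(M7) $\det B^{(2)}(p)=0$, and there is an increasing function $r$ on a neighborhood of $0$ such that

(a) $g(xe(t))/r(x)\to1$ as $x\to0$ and $t\to p$;

(b) as $x\downarrow0$, and also as $x\uparrow0$, the ratio $r(ax)/r(x)$ has a finite limit for each $a$ in a dense subset of $[0,\infty)$; and $-r(-x)/r(x)\to\kappa\in[0,\infty]$ as $x\downarrow0$.

Part (a) will be used only for $|t-p|\le|x|$. Part (b) is the regular variation condition of SB, read as a two-sided condition. The constant $\kappa$ selects among their three limit laws, and Example 2 shows that its existence has to be required.

Since $g(xe)=o(x)$, part (a) implies that $r(x)=o(x)$ and that $r(x)$ has the sign of $x$. For a monotone function, convergence of $r(ax)/r(x)$ to finite limits on a dense set implies convergence to $a^\gamma$ for all $a>0$, with $\gamma$ finite (Feller, 1971, Section VIII.8). This applies on each side of $0$, and $r(x)=o(x)$ forces $\gamma\ge1$. The condition is preserved by the reflection which replaces $e$ by $-e$ and $r(x)$ by $-r(-x)$.

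Let $R(x)=\int_0^xr$. This function is convex and nonnegative.

**Lemma 3.** *Assume (M1)–(M3) and (M7). As $x\to0$,*

$$\Psi(xe)=(1+o(1))R(x)\qquad\text{and}\qquad \Psi(xw)\ge(1-o(1))R(x),$$

*the latter uniformly over unit vectors $w$ with $e^Tw\ge0$.*

**Proof.** The first relation follows by integrating (a) with $t=p$. For the second, one may take $x>0$ by reflection. Define

$$N(h)=h^T\nabla\Psi(h)-\Psi(h).$$

Then $\nabla N(h)=\nabla^2\Psi(h)\,h$ and $N(h)=\tfrac12h^TAh+o(|h|^2)$.

Let $h$ minimize $N$ on the hemisphere $\{|h|=x,\ e^Th\ge0\}$. Since $N(h)\le N(xe)=o(x^2)$, one has $h/x\to e$. In particular, $h$ is not on the rim. By the Lagrange multiplier rule, $h$ is an eigenvector of $\nabla^2\Psi(h)$. Its eigenvalue tends to $e^TAe=0$, so it is the smallest one. Therefore $h=xe(p+h)$, and (a) gives $g(h)=(1+o(1))r(x)$.

Write $h=\xi e+y$ with $y\perp e$, so that $\xi\le x$ and $\xi/x\to1$. Near $0$, the function $\Psi$ is convex in directions orthogonal to $e$. Hence $\Psi(\xi e)\ge\Psi(h)-y^T\nabla\Psi(h)$, which gives

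$$N(h)\ge\xi g(h)-\Psi(\xi e)\ge xr(x)-R(x)-o(xr(x)).$$

For small $x$,

$$xr(x)-R(x)\ge\tfrac x2\{r(x)-r(x/2)\}\ge xr(x)/5,$$

because $\gamma\ge1$. By the minimality of $h$, it follows that $N(xw)\ge(1-o(1))\{xr(x)-R(x)\}$ uniformly in $w$. Finally, $\Psi(sw)/s$ and $R(s)/s$ vanish as $s\downarrow0$, so

$$\frac{\Psi(xw)}{x}=\int_0^x\frac{N(sw)}{s^2}\,ds\ge(1-o(1))\int_0^x\frac{sr(s)-R(s)}{s^2}\,ds=(1-o(1))\frac{R(x)}{x}.\qquad\square$$

The main result follows. Write $z^\pm=\max(0,\pm z)$.

**Theorem 3.** *Assume (M1)–(M4) and (M7). There are constants $a_n\to\infty$, with $a_n=o(n^{1/2})$, such that*

$$a_n(p_n-p)\Rightarrow Xe .$$

*According as $0<\kappa<\infty$, $\kappa=\infty$ or $\kappa=0$,*

$$X=(Z^+)^\beta-c(Z^-)^\beta,\qquad X=(Z^+)^\beta\qquad\text{or}\qquad X=-(Z^-)^\beta,$$

*where $0<\beta\le1$, $c=\kappa^{-\beta}$ and $Z\sim N(0,e^T\Sigma e)$.*

**Proof.** Reflection turns the case $\kappa=0$ into the case $\kappa=\infty$, so assume $\kappa>0$. Let $\gamma$ be the index of $r$ on the right of $0$, and set

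$$\beta=1/\gamma,\qquad r^{-1}(v)=\inf\{x:r(x)\ge v\},\qquad a_n=1/r^{-1}(n^{-1/2}).$$

Then $a_n\to\infty$. Regular variation gives $\sqrt n\,r(1/a_n)\to1$, and so $a_n=o(n^{1/2})$. Moreover, $\sqrt n\,r(u/a_n)$ tends to $u^\gamma$ for $u>0$ and to $-\kappa|u|^\gamma$ for $u<0$. Inverting these monotone functions gives

$$\chi_n(z):=a_nr^{-1}(z/\sqrt n)\to\chi(z):=(z^+)^\beta-\kappa^{-\beta}(z^-)^\beta . \tag{7}$$

The convergence is locally uniform, since $\chi_n$ is monotone and $\chi$ is continuous.

Write $h_n=p_n-p=x_nw_n$, with $|w_n|=1$ and $e^Tw_n\ge0$, and put $\theta_n=|x_n|+1/a_n$. By Theorem 2, Lemma 2 applies to $h_n$. The inequality $B_n(p_n)\ge B_n(p)$ gives $\Psi(h_n)=O_p(n^{-1/2}\theta_n)=o_p(\theta_n^2)$. Hence $h_n^TAh_n=o_p(\theta_n^2)$, and so

$$h_n=x_ne+o_p(\theta_n). \tag{8}$$

Let $z_n=e^TZ_n$ and fix $\varepsilon>0$. Let $z$ be either of $z_n\pm\varepsilon$, and take as competitor the point $p+xe$, where $x=r^{-1}(z/\sqrt n)=O_p(1/a_n)$. Since $z/\sqrt n$ is a subgradient of $R$ at $x$,

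$$R(x_n)\ge R(x)+n^{-1/2}z(x_n-x),\qquad 0\le R(x)\le n^{-1/2}zx .$$

Lemma 3 then gives

$$\Psi(h_n)-\Psi(xe)\ge n^{-1/2}\{z(x_n-x)-o_p(\theta_n)\}.$$

On the other hand, $B_n(p_n)\ge B_n(p+xe)$, so (4) and (8) give

$$\Psi(h_n)-\Psi(xe)\le n^{-1/2}\{z_n(x_n-x)+o_p(\theta_n)\}.$$

Thus $(z-z_n)(x_n-x)\le o_p(\theta_n)$. With $U_n=a_nx_n$, the two choices of $z$ yield

$$\chi_n(z_n-\varepsilon)-o_p(1+|U_n|)\le U_n\le\chi_n(z_n+\varepsilon)+o_p(1+|U_n|).$$

This shows first that $U_n=O_p(1)$. As $\varepsilon$ is arbitrary, it then shows with (7) that $U_n=\chi(z_n)+o_p(1)$. By (8), $a_n(p_n-p)=\chi(z_n)e+o_p(1)$, and $z_n\Rightarrow Z$. □

**Corollary 1.** *Under the assumptions of Theorem 3, $a_n\{\mu_n(p_n)-\mu(p)\}\Rightarrow XMe$.*

**Proof.** By Lemma 2, $\mu_n(p_n)-\mu(p)=Mh_n+o_p(|h_n|)+O_p(n^{-1/2})$. Multiply by $a_n=o(n^{1/2})$. □

**Remark 1.** Lemma 2 also settles the case in which (M1)–(M4) hold and $A$ is nonsingular. Put $d_n=h_n-n^{-1/2}A^{-1}Z_n$. Comparing $p_n$ with $p+n^{-1/2}A^{-1}Z_n$ in (4) gives $d_n^TAd_n=o_p(|d_n|^2+n^{-1})$. Hence $\sqrt n(p_n-p)\Rightarrow N(0,A^{-1}\Sigma A^{-1})$.

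## Appendix

With $\eta$ as in (3), the covariance matrix in Theorem 3 is

$$\Sigma=\operatorname{Cov}\{\eta(X_1),\eta(X_1)\}+\sum_{i\ge2}\big[\operatorname{Cov}\{\eta(X_1),\eta(X_i)\}+\operatorname{Cov}\{\eta(X_i),\eta(X_1)\}\big].$$

This is the limiting covariance of the linear term, denoted by $\Sigma_M$ in SB. The explicit expression printed there is different. In general it changes when the data are translated, whereas $p_n-p$ and $\Sigma$ do not. The form of the limit is unaffected, since any positive variance of $Z$ can be changed into any other by rescaling $a_n$.

**Example 1.** Condition (N2′) cannot be omitted from Theorem 1. Take $k=2$. Let $X_i+2$ be uniform on $[-\sqrt3,\sqrt3]$, except that $X_i+2=\pm\sqrt i$ with equal probabilities when $i$ is a factorial. Then (N1) holds, and so does condition (N2) of SB.

In the notation of Section 3, $p_n=1/2$ for large $n$, and $B_n(t)\to3t(1-t)$ uniformly on compact subsets of $(0,1)$. An extreme atom of $\bar G_n$ has mass $1/(2n)$ and lies within $\sqrt n$ of the mean, and the other atoms are negligible. Hence $\limsup B_n(t_n)\le1/2$ whenever $t_n$ tends to $0$ or $1$, and (N3) holds.

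Almost surely, $\hat B_n(t)$ also tends to $3t(1-t)\le3/4$ uniformly on compact subsets. However, when $n$ is a factorial, the split which isolates $X_n$ has $\hat B_n\to1$. Along these $n$, therefore, $|\hat p_n-p_n|\to1/2$.

**Example 2.** The existence of $\kappa$ cannot be omitted from (M7). For $k=2$ and mean zero, $H(t)=-\{t(1-t)B(t)\}^{1/2}$. For the double exponential law, $B$ has its unique maximum at $1/2$, with $B''(1/2)=0$, and $H''\ge2$. A change of $B$ near $1/2$ which is small in the $C^2$ norm keeps $H''$ positive, and so defines another law. In this way one can keep the unique maximum and arrange that, near $0$,

$$g(x)=x^2\quad(x>0),\qquad g(x)=-x^2\{2+\sin\log\log(1/|x|)\}\quad(x<0).$$

With $r=g$ and independent observations, every assumption of Theorem 3 holds except the existence of $\kappa$. Its proof, applied along subsequences, gives the limits $(Z^+)^{1/2}-c(Z^-)^{1/2}$ for every $c\in[3^{-1/2},1]$. These laws are not rescalings of one another, so no choice of $a_n$ produces a nondegenerate limit.
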